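# A SHORT PROOF OF THE GLOBAL RATES OF GRADIENT DESCENT FOR MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fliege, Vaz, and Vicente established three global rates for multiobjective gradient descent with backtracking, for objectives with Lipschitz continuous gradients. The best criticality measure decays like $1/\sqrt{k}$ when one objective is bounded below. Under a second backtracking rule, and for convergent iterates, a weighted optimality gap decays like $1/k$ for convex objectives, and the iterates converge linearly for strongly convex ones.

We give a shorter, self-contained proof of all three, with the same or better constants. When written with the slacks of the direction subproblem, the two backtracking rules become one rule, which is analyzed once. Both convex rates then follow from one expansion of a squared distance.

**Keywords:** Multiobjective optimization, gradient descent, backtracking, global rates.

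**Math. Subject Classification (2020):** 90C29, 90C25, 90C26.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb{R}^n} F(x)\equiv(f_1(x),\ldots,f_m(x)),$$

where every $f_i:\mathbb{R}^n\to\mathbb{R}$ is differentiable and $\nabla f_i$ has Lipschitz constant $L_i>0$. We set $L=\max_i L_i$, write $e$ for the all-ones vector, and compare vectors componentwise. The gradient method of Fliege and Svaiter [4] moves from $x^k$ to $x^{k+1}=x^k+t^kd^k$ along

$$d^k=\arg\min_{d\in\mathbb{R}^n}\Big\{\max_{1\le i\le m}\nabla f_i(x^k)^\top d+\tfrac12\|d\|^2\Big\}.\tag{1}$$

For $m=1$ its rates are classical (see Nesterov [9]). Fliege, Vaz, and Vicente [5, Theorems 3.1, 4.1, and 4.2] extended them to any $m$. They used the Armijo rule in the non-convex case and a different rule in the convex cases. These three theorems form the main result of [5], and they are what we reprove.

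Several related analyses exist. Zeng, Dai, and Huang [12] obtained convex and strongly convex rates for constant and Armijo stepsizes. Ferreira, Louzeiro, and Prudente [3] worked on Riemannian manifolds and reduced three stepsize strategies to a common decrease inequality. Tanabe, Fukuda, and Yamashita [11] proved the three rates for a proximal gradient method, and Hu, Ho, and Yu [8] extended the convex rate to other directions. The convex theorems of [8, 11] are stated for a fixed stepsize.

The purpose of this note is to shorten the proof for the algorithms of [5] without weakening the three theorems. There are two simplifications.

First, the two line searches differ only in a decrease parameter and in the weight given to the slacks of the subproblem, and that weight has no effect on the analysis. One lemma therefore replaces the two stepsize lemmas and the two decrease estimates of [5].

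Second, the convex analyses in [5, Lemma 4.2] and [11, Lemma 5.2] combine an upper and a lower model of each objective and complete a square, as Beck and Teboulle [1] do for $m=1$. In [5], a further argument about the sign of a difference of distances is needed to handle variable stepsizes. We instead fix the gap at the last iterate and expand the squared distance directly. The upper model is not used again, and the stepsize multiplies a visibly nonnegative quantity.

The ingredients are known. The identity in Lemma 2.1 appears, for instance, in [3, Lemma 9]. Tracking the distance to a point that dominates the iterates is the usual Fejér argument (see Graña Drummond and Svaiter [7], and [3]). Our contribution is the common form (6) of the line searches and the shorter route from it to the three theorems.

## 2. Pareto criticality and slacks

Let $\nabla F(x)$ be the matrix with columns $\nabla f_i(x)$. A point $x$ is *Pareto critical* if no direction $v$ makes all entries of $\nabla F(x)^\top v$ negative.

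The objective in (1) is strongly convex, so $d^k$ exists and is unique. With $\alpha^k=\max_i\nabla f_i(x^k)^\top d^k$, the pair $(d^k,\alpha^k)$ solves

$$\min_{d,\alpha}\ \alpha+\tfrac12\|d\|^2\quad\text{subject to}\quad\nabla F(x^k)^\top d\le\alpha e.$$

Denote its vector of slacks by $s^k=\alpha^ke-\nabla F(x^k)^\top d^k\ge0$. Since the constraints are linear, the KKT conditions hold: there is a multiplier $\lambda^k\ge0$ with

$$d^k=-\nabla F(x^k)\lambda^k,\qquad e^\top\lambda^k=1,\qquad(\lambda^k)^\top s^k=0.\tag{2}$$

These are the multipliers used in [5]. When they are not unique, any choice will do.

**Lemma 2.1.** *One has*

$$\nabla F(x^k)^\top d^k=-\big(\|d^k\|^2e+s^k\big).\tag{3}$$

*Proof:* By (2), $0=(\lambda^k)^\top s^k=\alpha^k+\|d^k\|^2$. Substitute this into the definition of $s^k$. ∎

In particular, $x^k$ is Pareto critical exactly when $d^k=0$. If $d^k\ne0$, all entries of (3) are negative. If $d^k=0$, then $(\lambda^k)^\top\nabla F(x^k)^\top v=0$ for every $v$, so the entries of $\nabla F(x^k)^\top v$ cannot all be negative.

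## 3. Gradient descent and the non-convex rate

Algorithms 1 and 2 of [5] take the largest $t\in\{1,\frac12,\frac14,\ldots\}$ satisfying, respectively,

$$F(x^k+td^k)\le F(x^k)+\beta t\nabla F(x^k)^\top d^k,\tag{4}$$

$$F(x^k+td^k)\le F(x^k)+t\nabla F(x^k)^\top d^k+\tfrac{\gamma t}{2}\|d^k\|^2e,\tag{5}$$

where $\beta,\gamma\in(0,1)$. Both are instances of the following method.

**Algorithm A (gradient descent with weighted slacks)**

Fix $c\in(0,1)$, $\theta\in[0,1]$, and $x^0\in\mathbb{R}^n$. For $k=0,1,\ldots$:

1. Obtain $d^k$ and $s^k$ from (1).
2. Let $t^k$ be the largest $t\in\{1,\frac12,\frac14,\ldots\}$ such that
$$F(x^k+td^k)\le F(x^k)-t\big(c\|d^k\|^2e+\theta s^k\big).\tag{6}$$
3. Put $x^{k+1}=x^k+t^kd^k$.

Indeed, by (3), test (4) is exactly (6) with $(c,\theta)=(\beta,\beta)$, and test (5) is exactly (6) with $(c,\theta)=(1-\gamma/2,\,1)$. The choice $\theta=0$ gives the test used in [3]. We omit the stopping criterion, since the sequence stays constant once it reaches a Pareto critical point.

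**Lemma 3.1.** *Algorithm A is well defined, and for every $k$,*

$$t^k\ge t_{\min}\equiv\min\Big\{\frac{1-c}{L},1\Big\},\qquad F(x^k)-F(x^{k+1})\ge c\,t^k\|d^k\|^2e.\tag{7}$$

*Proof:* For all $x$ and $v$,

$$f_i(x+v)-f_i(x)-\nabla f_i(x)^\top v=\int_0^1\big(\nabla f_i(x+uv)-\nabla f_i(x)\big)^\top v\,du\le\tfrac{L_i}{2}\|v\|^2.\tag{8}$$

Together with (3), this gives

$$F(x^k+td^k)\le F(x^k)-t\Big(\big(1-\tfrac{Lt}{2}\big)\|d^k\|^2e+s^k\Big).$$

Comparing term by term, (6) holds whenever $0<t\le2(1-c)/L$, so the search ends. Either $t^k=1$, or $2t^k$ was rejected and hence $t^k>(1-c)/L$. The second part of (7) follows from (6) and $\theta s^k\ge0$. ∎

From now on, the line search enters only through (7).

**Theorem 3.1.** *If some $f_i$ has a lower bound $f_i^{\min}$, then for every $k\ge1$ Algorithm A satisfies*

$$\min_{0\le l\le k-1}\|d^l\|\le\sqrt{\frac{f_i(x^0)-f_i^{\min}}{c\,t_{\min}}}\;\frac1{\sqrt k}.$$

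*Proof:* Summing the $i$-th entry of (7) gives $c\,t_{\min}\sum_{l=0}^{k-1}\|d^l\|^2\le f_i(x^0)-f_i^{\min}$. ∎

With $c=\theta=\beta$ this implies [5, Theorem 3.1]. The numerator there is at least $f_i(x^0)-f_i^{\min}$, and the denominator there is $\frac\beta2\min\{\frac{1-\beta}{2L},1\}$, which is at most half of ours. The sharper Armijo stepsize bound in (7) is also recorded in [2, Lemma 3].

## 4. The convex and strongly convex rates

Throughout this section we assume that $c\ge\frac12$ and that, for some $\mu\ge0$,

$$\nabla f_i(x)^\top(x-z)\ge f_i(x)-f_i(z)+\tfrac\mu2\|x-z\|^2\quad\text{for all }x,z,i.\tag{9}$$

Convex objectives satisfy (9) with $\mu=0$. Strongly convex objectives with moduli $\mu_i$ satisfy it with $\mu=\min_i\mu_i$. Algorithm 2 of [5] is covered: it has $c=1-\gamma/2>\frac12$, and $t_{\min}=\min\{\gamma/(2L),1\}$ is precisely the constant used there.

We compare the iterates with any point $z$ such that $F(z)\le F(x^k)$. If the iterates converge to $x^*$, as is assumed in [5], then $z=x^*$ qualifies for every $k$, because $F$ is continuous and $\{F(x^k)\}$ is nonincreasing by (7).

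**Lemma 4.1.** *Assume $c\ge\frac12$ and (9). Fix $k$ and $z$ with $\Delta\equiv F(x^k)-F(z)\ge0$, and let $r_l=\|x^l-z\|$. Then*

$$r_l^2-r_{l+1}^2\ge t_{\min}\big(2(\lambda^l)^\top\Delta+\mu r_l^2\big),\qquad0\le l<k.\tag{10}$$

*Proof:* Since $F(x^{l+1})\ge F(x^k)$, (7) gives $F(x^l)-F(z)\ge\Delta+\frac{t^l}{2}\|d^l\|^2e$. Averaging (9) at $x=x^l$ with the weights $\lambda^l$ and using (2), we get

$$(d^l)^\top(z-x^l)\ge(\lambda^l)^\top\Delta+\tfrac{t^l}{2}\|d^l\|^2+\tfrac\mu2r_l^2.$$

Hence

$$r_l^2-r_{l+1}^2=t^l\big(2(d^l)^\top(z-x^l)-t^l\|d^l\|^2\big)\ge t^l\big(2(\lambda^l)^\top\Delta+\mu r_l^2\big).$$

The last bracket is nonnegative and $t^l\ge t_{\min}$. ∎

Each of the two terms on the right of (10) yields one theorem.

**Theorem 4.1.** *Let all $f_i$ be convex and $c\ge\frac12$. For $k\ge1$ put $\bar\lambda^{k-1}=\frac1k\sum_{l=0}^{k-1}\lambda^l$. If $F(z)\le F(x^k)$, in particular if the iterates converge to $z$, then*

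$$\sum_{i=1}^m\bar\lambda_i^{k-1}\big(f_i(x^k)-f_i(z)\big)\le\frac{\|x^0-z\|^2}{2t_{\min}k}.$$

*The weights $\bar\lambda_i^{k-1}$ are nonnegative and sum to one. If $\lambda^k\to\lambda^*$, then $\bar\lambda^k\to\lambda^*$.*

*Proof:* Summing (10) with $\mu=0$ over $l<k$ gives $2t_{\min}k\,(\bar\lambda^{k-1})^\top\Delta\le r_0^2$. The claims about the weights hold because the unit simplex is convex and the arithmetic means of a convergent sequence have the same limit. ∎

**Theorem 4.2.** *Let each $f_i$ be strongly convex with modulus $\mu_i>0$, let $\mu=\min_i\mu_i$, and let $c\ge\frac12$. If $F(z)\le F(x^k)$, in particular if the iterates converge to $z$, then*

$$\|x^k-z\|\le\big(\sqrt{1-t_{\min}\mu}\,\big)^k\|x^0-z\|.$$

*Proof:* By (10), $r_{l+1}^2\le(1-t_{\min}\mu)r_l^2$ for all $l<k$. The factor is positive, since $t_{\min}<1/L$ and (8)–(9) force $\mu\le L$. Iterating gives the bound. ∎

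Taking $(c,\theta)=(1-\gamma/2,1)$ and $z=x^*$ gives Theorems 4.1 and 4.2 of [5] with their exact weights and constants. This completes the proof of the main result. The remarks below address the accompanying claims of [5], under the standing assumptions of this section.

**Remark 4.1.** Convergence of the iterates need not be assumed when $\{x:F(x)\le F(x^0)\}$ is bounded, which is automatic if $\mu>0$ (compare [3, 7, 11]). In that case there is a cluster point $x^*$, and $F(x^*)\le F(x^k)$ for all $k$. By (10), $\|x^k-x^*\|$ is nonincreasing, so it tends to zero. The limit is a weak Pareto point, because a point $z$ with $f_i(z)<f_i(x^*)$ for all $i$ would violate Theorem 4.1 for large $k$.

**Remark 4.2.** Suppose $x^k\to x^*$ and let $R=\|x^0-x^*\|$. By (7), every entry of $F(x^k)-F(x^*)$ is at least $\frac12t_{\min}\sum_{l=k}^{2k-1}\|d^l\|^2$. Theorem 4.1 then gives

$$\min_{k\le l<2k}\|d^l\|\le\frac{R}{t_{\min}k}.$$

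If $\mu>0$, Theorem 4.2 gives

$$t_{\min}\|d^k\|\le\|x^{k+1}-x^k\|\le2(1-t_{\min}\mu)^{k/2}R.$$

Thus $\|d^k\|\le\epsilon$ is reached within $O(1/\epsilon)$ and $O(\log(1/\epsilon))$ iterations, respectively, as stated in [5, Section 5]. Splitting the run into two halves is a device found in Nesterov [10]. Bounds of the same orders for multiobjective trust-region methods are given in [6].

**Remark 4.3.** Keep this notation, let $\mu>0$, and let $\lambda^*$ be a point of the unit simplex with $\nabla F(x^*)\lambda^*=0$. Put $L^*=\max_{\lambda_i^*>0}L_i$. Averaging (8) at $x^*$ gives

$$(\lambda^*)^\top\big(F(x^k)-F(x^*)\big)\le\tfrac{L^*}{2}\|x^k-x^*\|^2\le\tfrac{L^*}{2}(1-t_{\min}\mu)^kR^2.$$

This corrects the unnumbered display after Theorem 4.2 in the preprint version of [5]. That display has an unsquared distance, and it fails for $m=n=1$, $f_1(x)=x^2/2$, $x^0=2$, $k=0$.

## 5. Concluding remarks

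The three rates of [5] use only two facts about the method: $-d^k$ is a convex combination of the gradients, and the steps satisfy (7). The separate line search for convex problems serves only to make $c\ge\frac12$. The Armijo rule (4) with $\beta\ge\frac12$ therefore obeys all three theorems under their respective assumptions. Lemma 4.1 does not cover $\beta<\frac12$, for which [5] makes no convex claim either.

The gain is one of economy rather than a new convergence mechanism. For $m=1$ the argument reduces to the textbook analysis of gradient descent with backtracking. Passing to general $m$ and to both line searches costs only the KKT conditions (2), the one-line Lemma 2.1, and one weighted average. Our step-by-step comparison is with the proofs in [5] and [11], and we do not claim one with every other analysis, such as that of [12].
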